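# Worst-Case Limits on Data-Driven Gain Estimation for Lipschitz Systems with Periodic Orbits in the Zero-Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Lipschitz plants with a stable limit cycle in the zero-dynamics, Shenoy et al. estimate the constant input gain with an error of order $T$, the sampling time. We determine, up to constant factors, the smallest worst-case error attainable from $N$ noise-free output samples. The inputs are bounded and applied through a zero-order hold, the trajectories are bounded, and the internal dimension and the period of the cycle are unrestricted. For deterministic experiments the optimal error has order $T$, however large $N$ is. For randomized experiments, at confidence $3/4$, it has order $T/\sqrt N+T^{3/2}$ at relative degree one and $T/\sqrt N+T^2$ at every higher relative degree. The floors arise because a limit cycle can act as a clock that hides part of the gain between samples. In particular, for each $\varepsilon>0$ and each small $T$, we construct two plants of fixed dimension and bounded period whose gains differ by a multiple of $T^{2+\varepsilon}$ and whose samples agree forever under every admissible input.

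## I. INTRODUCTION

A feedback linearizing controller subtracts the drift of the plant and divides by its input gain $\beta$. Without a model, both quantities have to be inferred from sampled data. Fraile, Marchi and Tabuada [2] avoid identifying $\beta$ by adjusting the input dynamically. Ornik, Israel and Topcu [3] learn the effect of the input on a Lipschitz plant from short test inputs. Shenoy, Saradagi, Pasumarthy and Chellaboina [1] treat plants whose zero-dynamics has a stable limit cycle. They estimate $\beta$ from an initial batch of data, and their Proposition 1 and simulations give an error of order $T$. To our knowledge, no better guarantee and no lower bound is known for this class. One may therefore ask whether a longer or better designed experiment can reduce the error, or remove it.

Two bodies of work suggest that it can. First, random inputs give the rate $N^{-1/2}$ in linear models, even under arbitrary bounded disturbances that do not react to the input [4]–[6]. This parallels the gain from randomization in quadrature [7]. Second, the known obstruction to recovering continuous dynamics from samples is aliasing. Aliasing can hide the stability of the zero-dynamics of a linear plant [8], but for linear systems and certain nonlinear ones it disappears above a Nyquist-type frequency [9].

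Neither argument settles the question. The unknown drift reacts to the input within the same sampling interval, which biases a correlation estimate at order $T$. Moreover, a periodic orbit lets the plant time its reaction so that the sampler never sees it. This can happen at sampling frequencies arbitrarily far above the Lipschitz constant. Our contributions, under Assumptions A1–A3 below and for small $T$, are as follows.

1. We find the order of the minimax error for every relative degree $\rho$ and every $N\ge\rho+1$, with the internal dimension and the period unrestricted. The order $T$ in [1] is optimal for deterministic experiments and for batches of bounded size. With randomization the optimal order is $T/\sqrt N+T^{3/2}$ if $\rho=1$, and $T/\sqrt N+T^2$ if $\rho\ge2$. An explicit open-loop experiment attains it.
2. We construct plants, depending on $T$ but with bounded period and Lipschitz constant, whose samples equal those of a linear plant with a different gain for all time. For $\rho\ge2$ they show that the exponent $2$ cannot be increased even in internal dimension $\rho+5$.

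## II. NOTATIONS

We write $\|\cdot\|$ for the Euclidean norm, identify $\mathbb C$ with $\mathbb R^2$, and denote the complex conjugate by $\bar z$. For a random variable, $\|X\|_2=(\mathbb EX^2)^{1/2}$. The positive constants $c,C,T_0$, and those implicit in $O(\cdot)$, depend only on $\rho$, on the bound $L$ below, and on $\varepsilon$ where it appears. They never depend on $T$, $N$ or the internal dimension. Throughout, $0<T\le T_0$ with $T_0$ small. We write $y_k=y(kT)$ and $\Delta y_k=y_{k+1}-y_k$.

## III. PRELIMINARIES AND PROBLEM FORMULATION

### A. B-Splines [10]

Let $M_\rho$ be the $\rho$-fold convolution of the indicator of $[0,1)$. It is supported on $[0,\rho]$, is symmetric about $\rho/2$, and has integral one. Its integer translates sum to one. For $\rho\ge2$ it is continuous and $M_\rho'=M_{\rho-1}-M_{\rho-1}(\cdot-1)$. If $y^{(\rho-1)}$ is Lipschitz, then

$$D_k:=T^{-\rho}\Delta^\rho y_k=\int M_\rho(s-k)\,y^{(\rho)}(sT)\,ds. \tag{1}$$

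### B. Two Standard Tools

Kirszbraun's theorem [11] extends a Lipschitz map between Euclidean spaces from any subset to the whole space, with the same constant. Projecting onto a ball also preserves a bound on its norm.

Le Cam's inequality [12, Section 2.4] states that probability laws with affinity $\mathcal A=\int\sqrt{d\mathbb P_0\,d\mathbb P_1}$ have total variation distance at most $\sqrt{1-\mathcal A^2}$.

### C. Problem Formulation and Assumptions

A *plant* is a system in normal form,

$$\dot\eta=f_0(\xi,\eta),\qquad \dot\xi_i=\xi_{i+1}\ \ (i<\rho),\qquad \dot\xi_\rho=\alpha(\xi,\eta)+\beta u,\qquad y=\xi_1, \tag{2}$$

together with an initial value of $x=(\xi,\eta)$. The relative degree $\rho$ is known. The *internal dimension* $\dim\eta$ is finite but arbitrary. Let $\mathcal P$ be the class of plants satisfying the following assumptions.

**A1.** The gain $\beta\in[1/2,2]$ is constant, and $\alpha$ and $f_0$ are globally $L$-Lipschitz.

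**A2.** The zero-dynamics $\dot\eta=f_0(0,\eta)$ has an exponentially stable limit cycle.

**A3.** Every measurable input with $|u|\le1$ gives $\|x(t)\|\le L$ and $\|\dot x(t)\|\le L$ for almost all $t\ge0$.

A1 and A2 are quantitative versions of the assumptions in [1], and A3 makes long experiments possible. We fix $L\ge L_0$, where $L_0\ge1$ depends only on $\rho$ and is chosen in Section V.

An input is *admissible* if it equals a constant $u_k\in[-1,1]$ on each interval $[kT,(k+1)T)$. An *experiment of length $N$* chooses $u_k$, for $k<N$, as a measurable function of $y_0,\dots,y_k$ and a random seed. It then computes $\hat\beta$ from $y_0,\dots,y_N$ and the seed.

Let $e_{\rm r}(N,T)$ be the infimum of the numbers $e$ for which some experiment satisfies

$$\mathbb P\big(|\hat\beta-\beta|\le e\big)\ge 3/4\qquad\text{for every plant in }\mathcal P.$$

Define $e_{\rm d}(N,T)$ in the same way for deterministic experiments, which have no seed.

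## IV. SAMPLED-DATA EQUIVALENTS OF A REFERENCE PLANT

The lower bounds compare nonlinear plants with the *reference plant*

$$\Big(\frac d{dt}+1\Big)\Big(\frac d{dt}+2\Big)\cdots\Big(\frac d{dt}+\rho\Big)y=u,$$

which starts at rest and has gain one. Write it in companion form as $\dot\xi^\circ=A\xi^\circ+Bu$. Applying all factors except the first to $y$ gives a variable $w=\ell^\top\xi^\circ$ with

$$\dot w=-w+u,\qquad |w|\le1,\qquad|\dot w|\le2.$$

On the $k$th sampling interval we use the local time

$$\sigma=\frac{e^{t-kT}-1}{T}\in[0,\sigma_T),\qquad \sigma_T=\frac{e^T-1}{T}\in[1,2].$$

For any signal $z$, put $\tilde z=(1+T\sigma)z$. Then

$$\dot z=-z+F\ \Longrightarrow\ \frac{d\tilde z}{d\sigma}=TF,\qquad\text{and so}\qquad \tilde w=w_k+Tu_k\sigma, \tag{3}$$

where $w_k=w(kT)$.

The matrix $A$ has eigenvalues $-1,\dots,-\rho$, and $e^{j(t-kT)}dt=T(1+T\sigma)^{j-1}d\sigma$. Hence an input affects the next sampled state only through its moments against $1,\sigma,\dots,\sigma^{\rho-1}$. Put $\nu_j=\int_0^{\sigma_T}\sigma^jd\sigma$. We say that a signal $h$ *acts as* the number $h_k$ on the $k$th interval if

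$$\int_0^{\sigma_T}\sigma^jh\,d\sigma=\nu_jh_k\qquad(0\le j<\rho).$$

In that case the system

$$\dot\xi=A\xi+B\big((1+\delta)u+\kappa h\big),\qquad\xi(0)=0, \tag{4}$$

has the same sampled states as the reference plant driven by $(1+\delta)u_k+\kappa h_k$. In particular:

> **Cancellation rule.** If $h$ acts as $-\Gamma u_k$ on each interval and $\delta=\kappa\Gamma$, then $\xi(kT)=\xi^\circ(kT)$.

We fix the following smooth functions of $\sigma$.

- The functions $p_0,\dots,p_{\rho-1}$ are supported in $[1/2,3/4]$, and for $j<\rho$ the integral $\int\sigma^jp_i\,d\sigma$ is one if $i=j$ and zero otherwise. Thus $p_*=\sum_j\nu_jp_j$ acts as $1$.
- The function $q\ge0$ has compact support in $(0,1/4)$, integral one, and is symmetric about $1/8$. We choose it to be non-analytic at infinitely many points.

## V. REALIZATION BY THE INTERNAL DYNAMICS

To make (4) a plant of the form (2), the signal $h$ must be a Lipschitz function of states that the input does not drive directly.

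Let $P\ge6$ be a multiple of $T$. Let $F:\mathbb R\times[-1,1]\to\mathbb R^d$ be $P$-periodic in its first argument, and consider the *register*

$$\dot z=-z+F(t,w),$$

with a fixed initial state, which is zero unless stated otherwise. The case $d=0$ is allowed.

Suppose that a signal $h$ is assigned to each admissible input, on $I=[0,NT)$ or on $I=[0,\infty)$. We call $h$ *realizable* with constant $C_1$ if $h(t)=H(t\bmod P,w(t),z(t))$ on $I$ for a single function $H$, where:

- $F$ and $H$ are bounded by $C_1$ and are $C_1$-Lipschitz, time being measured on the circle $\mathbb R/P\mathbb Z$;
- $\|z(0)\|\le C_1$.

The function $H$ need only be defined at the points that are actually visited.

**Proposition 1.** *Let $h$ be realizable with constant $C_1$. There is $\kappa\in(0,1]$, depending only on $\rho$ and $C_1$, with the following property. For every $\delta\in[0,1]$, some plant in $\mathcal P$ satisfies (4) on $I$ for all admissible inputs. Its gain is $1+\delta$, its limit cycle has period $P$, and its internal dimension is $2\lfloor P/6\rfloor+d+\rho$.*

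*Proof.* **The clock.** Put $n=\lfloor P/6\rfloor$ and $\omega=2\pi/P$, so that $\pi/6\le n\omega\le\pi/3$. Let $\Pi$ be the projection of $\mathbb C$ onto the unit disc. Define $\dot\theta=g(\theta)$ on $\mathbb C^n$ by

$$\dot\theta_1=\Big(i\omega-1+\frac2{1+n|\theta_1|^2}\Big)\theta_1,\qquad
\dot\theta_j=(ij\omega-n^{-3/2})\theta_j+n^{-2}\,\Pi(\sqrt n\,\theta_1)^j\quad(2\le j\le n).$$

Each coupling term is $jn^{-3/2}$-Lipschitz, so $g$ has an absolute Lipschitz constant. The curve $\theta_j(t)=n^{-1/2}e^{ij\omega t}$ is a solution of norm one. It is an exponentially stable cycle, because the first equation has an exponentially stable circle with constant angular speed, and the others are stable linear equations driven by it.

Let $\vartheta\in[-\pi,\pi]$ equal $\omega(t-t')$ modulo $2\pi$. Then

$$\|\theta(t)-\theta(t')\|^2=\frac4n\sum_{j=1}^n\sin^2\frac{j\vartheta}2=2-\frac2n\sum_{j=1}^n\cos j\vartheta .$$

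If $n|\vartheta|\le\pi$, the middle expression is at least $cn^2\vartheta^2$. Otherwise $\sum_j\cos j\vartheta\le\pi/(2|\vartheta|)\le n/2$, and the last expression is at least one. Therefore

$$\|\theta(t)-\theta(t')\|\ge c\min\{1,\operatorname{dist}(t-t',P\mathbb Z)\}.$$

It follows that $F$ and $H$ are bounded Lipschitz functions of $(\theta,w)$ and $(\theta,w,z)$. Extend them by Kirszbraun's theorem. Their bounds and Lipschitz constants are at most some $C_2\ge C_1$ that depends only on $C_1$.

**The plant.** Put $\hat F=\sqrt\kappa F$ and $\hat H(\theta,w,\hat z)=\kappa H(\theta,w,\hat z/\sqrt\kappa)$. Their bounds and Lipschitz constants are at most $C_2\sqrt\kappa$. With $\eta=(\theta,\hat z,\zeta)$, consider

$$\begin{aligned}
\dot\theta&=g(\theta), &\dot{\hat z}&=-\hat z+\hat F(\theta,w),\\
\dot\zeta&=A\zeta+B\hat H(\theta,w,\hat z),\qquad &\dot\xi&=A\xi+B\big((1+\delta)u+\hat H(\theta,w,\hat z)\big),
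\end{aligned} \tag{5}$$

where $w$ stands for $\ell^\top(\xi-\zeta)/(1+\delta)$. Start from $\theta_j=n^{-1/2}$, $\hat z=\sqrt\kappa z(0)$ and $\xi=\zeta=0$.

This system has the form (2). The vector $(\xi-\zeta)/(1+\delta)$ solves the reference equation, so $w$ is the signal of Section IV. Hence $\hat z=\sqrt\kappa z$ and $\hat H=\kappa h$ on $I$, which gives (4).

**The assumptions.** Take $C_2\sqrt\kappa\le1$. For any input with $|u|\le1$, the variables $\hat z,\zeta,\xi$ obey stable linear equations with forcing at most $3$. Thus A1 and A3 hold with a constant $L_0$ that depends only on $\rho$.

In the zero-dynamics, $(\hat z,\zeta)$ obeys the linear system $\operatorname{diag}(-I,A)$ plus a perturbation with Lipschitz constant $O(C_2\sqrt\kappa)$. For small $\kappa$ this is an exponential contraction in a quadratic Lyapunov norm, uniformly in $\theta$ and $d$. Along the clock cycle its period map therefore has a unique fixed point. The resulting periodic orbit is exponentially stable, since the contraction is driven in a Lipschitz way by an exponentially stable clock. This proves A2. ∎

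**Remark 1.** Two facts help to check realizability. First, a term bounded by $C\operatorname{dist}(t,T\mathbb Z)$ need only be checked at pairs of times in the same sampling interval modulo $P$. For any other pair, a sampling instant lies between the two times, and both values are at most $C$ times their distance.

Second, suppose that $|W|=|W'|=1$, that $|z|,|z'|\ge R$, and that $W\bar z$ and $W'\bar z'$ have positive real parts. Then

$$|\arg(W\bar z)-\arg(W'\bar z')|\le C\big(|W-W'|+|z-z'|/R\big). \tag{6}$$

## VI. DATA-DRIVEN ESTIMATOR DESIGN

In this section signals are written as functions of $s=t/T$. Put $a(s)=\alpha(x(s))$. By A1 and A3,

$$|a(s)-a(s')|\le CT|s-s'|. \tag{7}$$

**The input.** Let $v_0,v_1,\dots$ and $b_0,b_1,\dots$ be independent, with density $\varphi(v)=\frac{15}8(1-4v^2)^2$ on $[-\frac12,\frac12]$. Apply

$$u_k=v_k+b_{\lfloor k/m\rfloor},\qquad m=\big\lfloor\min\{N,1/T\}^{1/2}\big\rfloor.$$

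The score $\psi(v)=-\varphi'(v)/\varphi(v)=16v/(1-4v^2)$ has second moment $40$. Integration by parts gives Stein's identity [13] for this density:

$$\mathbb E[\psi(v)G(v)]=\mathbb E[G'(v)]\qquad(G\in C^1). \tag{8}$$

Write $\psi_k=\psi(v_k)$ and $\partial_k=\partial/\partial v_k$.

**The filter.** Define

$$K(s)=\sum_{j=1-\rho}^{0}M_\rho(s-j)-\frac\rho2\big(M_\rho(s+\rho)+M_\rho(s-1)\big).$$

This kernel is supported on $[-\rho,\rho+1]$, equals one on $(0,1)$, is symmetric about $1/2$, and has integral zero. Hence $\int_1^\infty K=-1/2$.

For $\rho\le k<N-\rho$, the data determine

$$Y_k=\sum_{j=1-\rho}^0D_{k+j}-\frac\rho2(D_{k-\rho}+D_{k+1}),\qquad U_k=\int K(s-k)u(s)\,ds .$$

Summing over these $k$, we set

$$\hat\beta=\frac{\sum_k\psi_kY_k}{\sum_k\psi_kU_k}, \tag{9}$$

with $\hat\beta=1$ if the denominator vanishes. Let $\gamma=3/2$ if $\rho=1$, and $\gamma=2$ if $\rho\ge2$.

**Proposition 2.** *There is $N_0=N_0(\rho)$ such that, for $N\ge N_0$ and every plant in $\mathcal P$, the estimate (9) satisfies $|\hat\beta-\beta|\le C(T/\sqrt N+T^\gamma)$ with probability at least $3/4$.*

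*Proof.* By (1), $Y_k=\beta U_k+J_k$, where $J_k=\int K(s-k)a(s)\,ds$. We will show that

$$\Big\|\sum_k\psi_kU_k-(N-2\rho)\Big\|_2\le C\sqrt N,\qquad \Big\|\sum_k\psi_kJ_k\Big\|_2\le C\big(T\sqrt N+NT^\gamma\big). \tag{10}$$

The first bound does not involve the plant. By Chebyshev's inequality, it makes the denominator of (9) at least $N/2$ with probability $7/8$ once $N\ge N_0$. Applying Chebyshev's inequality to the second bound then proves the proposition.

We may assume that $\alpha$ and $f_0$ are smooth. Mollification preserves their Lipschitz constants, and the states and velocities converge uniformly over the finite horizon and over all inputs. Thus (10) passes to the limit.

**Removing the fluctuations.** Suppose that $G_k$ is a $C^1$ function of the $b_j$ and of $v_0,\dots,v_{k+\rho}$, with $|G_k|\le R$ and $|\partial_kG_k|\le R$. For a sum of at most $N$ terms,

$$\Big\|\sum_k(\psi_kG_k-\partial_kG_k)\Big\|_2\le CR\sqrt N. \tag{11}$$

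Indeed, by (8) the $l$th term has mean zero given all variables except $v_l$. The $k$th term does not depend on $v_l$ when $l>k+\rho$, so the two terms are then orthogonal.

Since $\partial_kU_k=\int_0^1K=1$, the choice $G_k=U_k$ proves the first part of (10).

**The reaction of the drift.** Let $r(s)=\min\{\max\{s,0\},1\}$ and $\lambda(s)=\beta\,\frac{\partial\alpha}{\partial\xi_\rho}(x(s))$, so that $|\lambda|\le C$. For $T|s-k|\le2$, the variational equation and Gronwall's inequality show that $\partial_kx(s)$ equals $\beta Tr(s-k)$ times the unit vector of $\xi_\rho$, up to $O(T^2|s-k|)$. Hence

$$\partial_ka(s)=T\lambda(s)\,r(s-k)+O(T^2|s-k|). \tag{12}$$

Both $J_k$ and $\partial_kJ_k$ are $O(T)$, by (7), $\int K=0$ and (12). By (11), it therefore suffices to bound

$$\sum_k\partial_kJ_k=T\int_0^N\lambda\chi\,ds+O(T+NT^2),\qquad \chi(s)=\sum_{k\in\mathbb Z}(Kr)(s-k). \tag{13}$$

The term $O(T)$ accounts for the two ends of the record.

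**Relative degree at least two.** Here $\chi$ vanishes identically. The function $Kr$ is continuous, and almost everywhere

$$(Kr)'=\mathbf 1_{(0,1)}-M_{\rho-1}(\cdot-1)-\tfrac\rho2M_\rho'(\cdot-1).$$

Summing over integer translates gives $\chi'=1-1-0=0$. The mean of $\chi$ is $\int Kr=\frac12-\frac12=0$. Thus (13) proves (10).

**Relative degree one.** Now $\chi(s)=s-\lfloor s\rfloor-\frac12$, and the slow inputs $b_j$ are needed. Since $N/m\le2(\sqrt N+N\sqrt T)$, it suffices to prove

$$\Big\|\int_0^N\lambda\chi\,ds\Big\|_2\le CN/m. \tag{14}$$

Put

$$a_k=\frac1T\int_k^{k+1}a\chi\,ds,\qquad\lambda_k=\int_k^{k+1}\lambda\chi\,ds.$$

Both are $O(1)$, the first by (7) and because $\chi$ has mean zero. Since $mT\le1/m$, equation (12) gives

$$\partial_ia_k=\lambda_k+O(1/m)\qquad(0<k-i\le2m). \tag{15}$$

Apply (11) with $G_{k-1}=a_k$, and note that $m\le\sqrt N\le N/m$. Then (14) reduces to the same bound for $\sum_{k=1}^{N-1}\psi_{k-1}a_k$.

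Let $S_j$ be the part of this sum over *block $j$*, the indices with $\lfloor k/m\rfloor=j$. The first block satisfies $\|S_0\|_2\le Cm$.

Fix $j\ge1$ and put $\partial_*=m^{-1}\partial/\partial b_{j-1}$. On functions of the input, $\partial_*$ is the average of the $\partial_i$ over block $j-1$. By (15),

$$\partial_{k-1}a_l=\partial_*a_l+O(1/m)\qquad(k\le l\text{ in block }j).$$

For $k<l$ in block $j$, we use (8) first in $v_{k-1}$ and then in $b_{j-1}$:

$$\begin{aligned}
\mathbb E[\psi_{k-1}\psi_{l-1}a_ka_l]&=\mathbb E[\psi_{l-1}\,\partial_{k-1}(a_ka_l)]\\
&=\mathbb E[\psi_{l-1}\,\partial_*(a_ka_l)]+O(1/m)\\
&=m^{-1}\mathbb E[\psi_{l-1}\,\psi(b_{j-1})\,a_ka_l]+O(1/m)=O(1/m).
\end{aligned}$$

Therefore $\mathbb ES_j^2\le Cm$.

Let $\mathcal F_j$ be generated by the random variables of blocks $0,\dots,j$, with $\mathcal F_{-1}$ trivial. The same two integrations by parts give $\mathbb E[\psi_{k-1}a_k\mid\mathcal F_{j-2}]=O(1/m)$ for $k$ in block $j$. Hence $|\mathbb E[S_j\mid\mathcal F_{j-2}]|\le C$.

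Each $S_j$ is $\mathcal F_j$-measurable, so the variables $S_j-\mathbb E[S_j\mid\mathcal F_{j-2}]$ are orthogonal when their indices differ by at least two. There are at most $N/m$ of them. Consequently

$$\Big\|\sum_{j\ge1}S_j\Big\|_2\le C\sqrt N+CN/m,$$

which proves (14). ∎

**Remark 2.** The exchange of $\partial_{k-1}$ for $\partial_*$ was suggested by the forward–backward martingale argument of Lyons and Zheng [14]. The block length balances two errors. The slow input averages the slope of the drift to within $1/m$, but it also moves the internal state, at a cost of $mT$. This balance produces the exponent $3/2$.

## VII. MAIN RESULTS

A *twin* is a plant in $\mathcal P$ with $\xi(kT)=\xi^\circ(kT)$ for every $k\ge0$ and every admissible input. Proposition 1 with $h=0$ and $\delta=0$ gives a twin of gain one. No experiment of any length can distinguish two twins.

**Theorem 1.** *Let $\varepsilon>0$ and $L\ge L_0$. For each $T\le T_0$ there are twins, depending on $T$, whose limit cycles have period in $[6,7]$ and which have the following properties.*

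*(a) For any $\rho\ge1$: gain at least $1+cT^{2+\varepsilon}$ and internal dimension $\rho+5$.*

*(b) For $\rho=1$: gain at least $1+cT^2$ and internal dimension $3$.*

*(c) For $\rho=1$: gain at least $1+cT^{3/2}$ and internal dimension $O(T^{-1/2})$.*

*Proof.* By Proposition 1 and the cancellation rule, it suffices to find a realizable $h$ that acts as $-\Gamma u_k$, with $\Gamma$ of the stated order. In (a) and (b), $P$ is any multiple of $T$ in $[6,7]$.

**Part (b).** Let $p$ be the multiple of $q'$ for which

$$\int p(\sigma)\frac{\sigma}{1+T\sigma}\,d\sigma=1.$$

Integration by parts shows that the multiplier is bounded, and clearly $\int p=0$. By (3), $w=w_k+T(u_k-w_k)\sigma/(1+T\sigma)$. For any number $w_k^\circ$, it follows that

$$\int p\,(w-w_k^\circ)\,d\sigma=T(u_k-w_k),\qquad\int_0^{\sigma_T}w\,d\sigma=\sigma_Tu_k-(u_k-w_k).$$

Hence, for $\rho=1$, the signal

$$h=-\Gamma w-\frac\Gamma T\,p(\sigma)\,(w-w_k^\circ) \tag{16}$$

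acts as $-\Gamma u_k$. With $w_k^\circ=0$ and $\Gamma=T^2$, it equals $-T^2w-Tp(\sigma)w$, which is realizable without a register.

**Part (c).** A larger $\Gamma$ is possible in (16) if $w_k^\circ$ is close to $w$. We store such a value in the phase of a register.

Put $\tau=T\lceil T^{-1/2}\rceil\in[\sqrt T,2\sqrt T]$, $n_1=\lceil6/\tau\rceil$ and $P=n_1\tau$. Let $W=e^{iw/(8\tau)}$. The register has complex components $z_j$, indexed modulo $n_1$. During $[j\tau,(j+1)\tau)$ only $z_j$ is driven, with

$$F_j=\tau\,q(t/\tau-j)\,W.$$

This $F$ is uniformly bounded and Lipschitz. Set $w=0$ for $t<0$, and take $z(0)=\int_{-\infty}^0e^tF(t,0)\,dt$.

Let $t\in[(j+1)\tau,(j+2)\tau)$, with $j\ge-1$. The latest pulse contributes $\tau^2\Lambda\langle W\rangle$ to $z_j(t)$, where $\Lambda\in[e^{-2\tau},1]$ and $\langle W\rangle$ is a weighted average of $W$ over $[j\tau,(j+1)\tau)$. Since $|\dot w|\le2$, we have $|\langle W\rangle-W(t)|\le1/2$. All earlier pulses together contribute at most $\tau^2\Lambda/(e^P-1)$ in modulus. Thus

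$$\Big|\frac{W\bar z_j}{\tau^2\Lambda}-1\Big|\le0.51.$$

In particular, $|z_j|\ge c\tau^2$ and $W\bar z_j$ has positive real part.

During this time interval $z_j$ is not driven, so its argument is constant. By continuity, $8\tau\arg(W\bar z_j)=w-w^\circ$ with $w^\circ$ constant on the interval. Taking $\Gamma=T\tau$ in (16) gives

$$h=-T\tau w-8\tau^2p(\sigma)\arg(W\bar z_j).$$

This signal is realizable by Remark 1, because $\tau^2\le4T$ and $|z_j|\ge c\tau^2$. Finally, $\Gamma\ge T^{3/2}$ and $d=2n_1=O(T^{-1/2})$.

**Part (a).** We use one register for an approximate cancellation and another to correct it exactly. Put $\mu=T^\varepsilon$, and fix an integer $n_0\ge2$ with $\varepsilon n_0\ge3$. By (3),

$$W:=e^{i\mu\tilde w/T}=W_ke^{i\mu u_k\sigma},\qquad W_k=e^{i\mu w_k/T}.$$

Let $\phi$ be smooth, compactly supported in $(0,1)$, and equal to one near $[1/2,3/4]$. Drive $z=(z_1,z_2)\in\mathbb C\times\mathbb R$ by

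$$F_1=Tq(\sigma)W,\qquad F_2=T\phi''(\sigma)\tilde w.$$

Both maps are uniformly bounded and Lipschitz, and $|z_1|\le CT$. By (3) and induction on $k$, the component $z_2$ vanishes at every sampling instant. Moreover, with $V_k=W_k\bar z_1(kT)$,

$$\tilde z_2=T^2(\phi'\tilde w-Tu_k\phi),\qquad
W\overline{\tilde z_1}=V_ke^{i\mu u_k\sigma}+T^2\int_0^\sigma q(\sigma')e^{i\mu u_k(\sigma-\sigma')}d\sigma'. \tag{17}$$

Let $Q_l(\sigma)=\int_0^\sigma q(\sigma')(\sigma-\sigma')^ld\sigma'$. The monomials and the functions $\sigma^jQ_l$, for $0\le j<\rho$ and $1\le l<n_0$, are linearly independent on $(0,1/4)$. Otherwise, since $Q_l'=lQ_{l-1}$, the function $Q_{n_0-1}$ would satisfy a nontrivial linear differential equation with polynomial coefficients and right-hand side. Then $q$ would be analytic outside a finite set, contrary to its choice.

We can therefore choose a smooth $p$, compactly supported in $(0,1/4)$, such that for $0\le j<\rho$,

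$$\int p\,\sigma^l=0\ \ (0\le l<n_0+\rho),\qquad\int p\,\sigma^jQ_1=\nu_j,\qquad\int p\,\sigma^jQ_l=0\ \ (2\le l<n_0).$$

Taking $p$ linear in the $\nu_j$ keeps its $C^1$ norm bounded as $T\to0$.

Set $h_1=-p(\sigma)\operatorname{Im}(W\overline{\tilde z_1})$. This signal is realizable by Remark 1, since $|z_1|\le CT$. Expanding (17) in powers of $\mu u_k$ gives

$$\int\sigma^jh_1\,d\sigma=-T^2\mu u_k\nu_j-R_j(V_k,u_k).$$

By the choice of $p$, the remainder $R_j$ contains only powers $(\mu u_k)^l$ with $l\ge n_0$. Their coefficients are real-affine in $V_k$ and of size $O(1/l!)$. Hence $R_j$ and its Lipschitz constant in $(V_k,u_k)$ are $O(\mu^{n_0})=O(T^3)$.

For $\sigma\in[1/2,3/4]$, the equations (17) can be solved:

$$u_k=-\tilde z_2/T^3,\qquad V_k=e^{-i\mu u_k\sigma}W\overline{\tilde z_1}-T^2\int q(\sigma')e^{-i\mu u_k\sigma'}d\sigma'.$$

On the visited set, within one sampling interval modulo $P$, these are $O(T^{-3})$-Lipschitz functions of $(t,w,z)$. Therefore $h_2=\sum_jp_j(\sigma)R_j(V_k,u_k)$ is realizable with the same register. The sum $h_1+h_2$ acts as $-T^{2+\varepsilon}u_k$, and $d=3$. ∎

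**Theorem 2.** *Let $L\ge L_0$, $T\le T_0$ and $N\ge\rho+1$. Over the class $\mathcal P$, whose internal dimension and period are unrestricted,*

$$cT\le e_{\rm d}(N,T)\le CT,\qquad\quad c\Big(\frac T{\sqrt N}+T^\gamma\Big)\le e_{\rm r}(N,T)\le C\Big(\frac T{\sqrt N}+T^\gamma\Big),$$

*where $\gamma=3/2$ for $\rho=1$ and $\gamma=2$ for $\rho\ge2$. The lower bounds remain valid if the whole vector $\xi(kT)$ is measured.*

*Proof.* **Upper bounds.** Apply $u_0=\dots=u_{\rho-1}=0$ and $u_\rho=1$. By (1) and (7), $\rho!\,(D_1-D_0)=\beta+O(T)$. This bounds $e_{\rm d}$, and also $e_{\rm r}$ for $N<N_0$. Proposition 2 covers $N\ge N_0$.

For the lower bounds, let $P$ be the least multiple of $T$ that is at least $\max\{6,NT\}$.

**Deterministic experiments.** Given $X\in[-1,1]^N$, let $h=TX_kp_*(\sigma)$ on the $k$th interval. This signal is realizable without a register, with a constant independent of $X$. Proposition 1 gives a plant whose samples are those of the reference plant driven by

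$$(1+\delta)u_k+\kappa TX_k. \tag{18}$$

Run a deterministic experiment on the twin of gain one, and record its inputs $u_k$. Choose $\delta=\kappa T$ and $X_k=-u_k$. By induction on $k$, the experiment applies the same inputs to the new plant and sees the same data. Hence $e_{\rm d}\ge\kappa T/2$.

**The term $T/\sqrt N$.** Draw the $X_k$ independently with density $f(v)=\cos^2(\pi v/2)$ on $[-1,1]$. Compare the hypotheses $\delta=0$ and $\delta=\delta_1:=\kappa T/(4\sqrt N)$.

By (18), the inputs and the data are causal functions of the seed and of the numbers $X_k+\delta u_k/(\kappa T)$. These functions are the same under both hypotheses. Given the seed and the earlier numbers, the two densities of the next number are translates of $f$ at a distance $\Delta_k\le1/(4\sqrt N)$. Their affinity is

$$1-\tfrac12\int\big(\sqrt{f(v)}-\sqrt{f(v-\Delta_k)}\big)^2dv\ \ge\ 1-\tfrac12\Delta_k^2\int\big((\sqrt f)'\big)^2\ \ge\ 1-\frac{\pi^2}{128N}.$$

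Integrating out the numbers from last to first, the joint laws have affinity at least $1-\pi^2/128$. Their total variation distance is thus at most $\pi/8<1/2$.

An experiment with accuracy below $\delta_1/2$ on all of $\mathcal P$ would give an event of probability at least $3/4$ under one law and at most $1/4$ under the other. Hence $e_{\rm r}\ge\delta_1/2$.

**The floor.** For $\rho=1$, Theorem 1(c) gives $e_{\rm r}\ge cT^{3/2}$.

For $\rho\ge2$, use a register $z\in\mathbb C^N$ and put $W=e^{i\tilde w/T}$. On the $k$th interval modulo $P$, for $k<N$, drive only $z_k$, with $F_k=Tq(\sigma)W$. Set $F=0$ at all other times. For $t<NT$, each component is still zero when its interval begins. By (3) and the symmetry of $q$, for $\sigma\in[1/2,3/4]$,

$$W\overline{\tilde z_k}=T^2e^{iu_k(\sigma-1/8)}\int q(\sigma')\cos\big(u_k(\sigma'-\tfrac18)\big)\,d\sigma'.$$

Thus $|z_k|\ge cT^2$ and $\arg(W\bar z_k)=u_k(\sigma-1/8)\in[-1,1]$. By Remark 1, the signal

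$$h=-T^2p_*(\sigma)\frac{\arg(W\bar z_k)}{\sigma-1/8}=-T^2u_k\,p_*(\sigma)$$

is realizable on $[0,NT)$. It acts as $-T^2u_k$. By the cancellation rule, a plant of gain $1+\kappa T^2$ has the reference samples up to time $NT$, for every admissible input. Hence $e_{\rm r}\ge\kappa T^2/2$.

The larger of the two lower bounds for $e_{\rm r}$ is at least half their sum, which completes the proof. ∎

## VIII. DISCUSSION

**Length of the Experiment:** Proposition 2 uses only A1 and a bound on $\|\dot x\|$ during the experiment. On a horizon of fixed length, Gronwall's inequality supplies that bound from the initial velocity. An experiment of unit duration therefore improves the error from order $T$ to order $T^{3/2}$, even for an open-loop unstable plant. For $\rho=1$ this is already the floor. For $\rho\ge2$ the floor is reached when $N$ has order $T^{-2}$.

**Bounded Dimension and Period:** If $NT\le6$, the lower bounds $cT$ and $cT/\sqrt N$ use internal dimension $\rho+2$ and period at most $7$. The floor is then dominated by $T/\sqrt N$, so Theorem 2 holds in this smaller class as well.

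For arbitrarily long experiments and $\rho\ge2$, the floor in internal dimension $\rho+5$ lies between $cT^{2+\varepsilon}$ and $CT^2$. For $\rho=1$ and internal dimension $3$, we have only placed it between $cT^2$ and $CT^{3/2}$. The dependence on $N$ of long experiments in fixed dimension is also left open.

**Role of the Oscillation:** The ambiguity in Theorem 1 cannot occur between two $C^1$ plants in $\mathcal P$ that both converge to an equilibrium under zero input, provided $2LT<\pi$. To see this, precede each input by a long run of zeros. By continuity, the sampled responses from the two equilibria agree, and so do the sampled step responses of the linearizations. The difference of these step responses is an exponential polynomial whose exponents have modulus below $\pi/T$, so it vanishes identically. Its $\rho$th derivative at zero is the difference of the gains. This is the classical argument against aliasing.

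**Nature of the Lower Bounds:** The constructed plants are tuned to the sampler. Their periods are multiples of $T$, and their nonlinearities vary on scales that shrink with $T$. They show what a Lipschitz bound can guarantee under uniform sampling. They do not give a floor for one fixed smooth plant as $T\to0$.

## IX. EXAMPLES

**Case 1: Relative degree two.** For the relative degree simulated in [1], the estimator (9) uses

$$Y_k=\frac{-y_{k-2}+3y_{k-1}-2y_k-2y_{k+1}+3y_{k+2}-y_{k+3}}{T^2},\qquad U_k=u_k-\frac{u_{k-2}+u_{k+2}}2.$$

On $[0,1]$ we have $K(s+1)=1-2s$ and $K(s+2)=s-1$. Hence $\chi(s)=s+(1-2s)+(s-1)=0$, and the first-order reaction of the drift cancels at every phase of the sampling interval.

**Case 2: Relative degree one.** The twin of Theorem 1(b) has four states. Along its clock cycle, (5) reads

$$\dot\xi=-\xi+\kappa h+(1+\delta)u,\qquad\dot\zeta=-\zeta+\kappa h,\qquad h=-\big(T^2+Tp(\sigma)\big)\frac{\xi-\zeta}{1+\delta},$$

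with $\delta=\kappa T^2$. Its samples obey $y_{k+1}=e^{-T}y_k+(1-e^{-T})u_k$ exactly. They fit the model $\dot y=-y+u$ with zero residual, although the gain is $1+\kappa T^2$.

## X. CONCLUSIONS

For Lipschitz plants with bounded trajectories and a stable limit cycle in the zero-dynamics, with dimension and period unrestricted, we found the optimal worst-case order of gain estimation from noise-free uniform samples. The linear dependence on $T$ reported in [1] cannot be improved by any deterministic experiment with bounded inputs. Randomization improves it to $T^{3/2}$ at relative degree one and to $T^2$ at higher relative degrees, and no further. The exact floor at relative degree one in fixed dimension remains open.
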